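\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Minimax Noise for Continual Machine Unlearning\\under Pure and Approximate Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

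\begin{abstract}
In continual unlearning, a model is released after every deletion request, and the whole sequence must be hard to tell apart from retraining. Kuang and Xia (2026) showed that, for Newton updates under Gaussian differential privacy, the intermediate releases are asymptotically free: a Gaussian random walk needs no more variance than one release at the deletion cap $M$. This article determines their cost under $(\epsilon,\delta)$-certified removal, including $\delta=0$, when the noise may have any distribution. Let $r$ be the count-based residual bound at the cap, let $N=\min\{M,\log(1/\delta)\}$, and let $\chi_p$ be the mean norm of a standard Gaussian vector in the parameter dimension $p$. For fixed $\epsilon$ and $p$, the minimax variance over the residual classes of Kuang and Xia that constrain increments is
\[
\{1+o(1)\}\,\frac{\chi_p^2}{\pi^2}\,\frac{r^2(\log N)^2}{\epsilon^2}
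\qquad\text{as }N\to\infty .
\]
The minimax expected largest error across releases is of order $r(\log N)^{3/2}/\epsilon$. One mechanism attains both bounds under adaptive batch deletions. It rests on a general conversion of Gaussian noise into noise with a pure certificate, whose budget is governed by a Gaussian width. The matching constant comes from showing that log-correlated Gaussian noise is asymptotically least favorable for detecting a small step at a known, uniformly chosen location. Gaussian noise, and random walks with any step distribution, need variance of order at least $Nr^2/\epsilon^2$. For noise that does not depend on which records are deleted, both logarithmic orders are forced by the actual Newton residuals of logistic regression.
\end{abstract}

\section{Introduction}

A deployed model may have to forget some of its training records, and the requests to do so usually arrive one batch at a time. Refitting after each batch is expensive. A common substitute takes one Newton step from the original fit and adds noise to conceal the remaining optimization error \citep{guo2020,sekhari2021}. An observer may collect all the released models, so the noise has to conceal the entire sequence of errors.

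\citet{kuang2026} showed how to do this cheaply. They bounded the change in the Newton residual caused by each deletion and calibrated a Gaussian random walk to these changes. Under Gaussian differential privacy \citep[GDP;][]{dong2022}, their mechanism certifies up to $M$ releases with asymptotically the variance of a single release. It is also minimax among Gaussian mechanisms with fixed covariance.

Certified removal was originally defined by $(\epsilon,\delta)$ inequalities, with the pure case $\delta=0$ as its basic form \citep{guo2020}. For one release in fixed dimension, a small $\delta$ costs little, since Laplace-type noise gives a pure certificate with variance $O(r^2/\epsilon^2)$ for a residual of norm at most $r$. A Gaussian random walk instead pays a factor $\log(1/\delta)$, and a Laplace random walk pays a factor $M$. We therefore ask whether some other noise makes the intermediate releases free under this criterion and, if not, what they cost.

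They are not free, and we find the cost including its leading constant. With $N=\min\{M,\log(1/\delta)\}$, the variance must grow like $(\log N)^2$. For a scalar parameter and $\delta=0$, the minimax variance is
\[
\{1+o(1)\}\,\frac{2}{\pi^3}\,\frac{r^2(\log M)^2}{\epsilon^2}.
\]
For $\delta=1/n$ and $M\ge\log n$, the factor $\log n$ paid by every Gaussian mechanism falls to order $(\log\log n)^2$. The optimal noise is built from a Gaussian process that divides its variance evenly among time scales, whereas a random walk puts most of its variance on the longest scales.

\subsection{Related work}

The closest work is \citet{kuang2026}. We use their Newton update, their residual and increment bounds, their comparison with matched retraining, and their residual classes. We change the certificate and remove the restriction to Gaussian noise. \citet{shang2026} give $(\epsilon,\delta)$ certificates for whole release sequences in proportional dimension. They add independent Gaussian noise, whose variance is proportional to $\log(1/\delta)$ and to the number of releases, and they study the number of Newton steps required.

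Concealing a sequence through its increments is related to private continual counting. The Laplace binary tree \citep{dwork2010,chan2011} applies here because the increments have bounded total length. In units where $r=\epsilon=1$, it gives a pure certificate with variance $O\{(\log M)^3\}$ and largest error $O\{(\log M)^2\}$. \citet{bairaktari2026} and \citet{harrison2026} recently proved that the latter order is optimal for counting, and \citet{harrison2026} also settled the squared error. Counting allows the entire change to occur at one unknown time. Here every increment has its own known bound, which is why we obtain smaller orders. \citet{bairaktari2026} also proved a $(\log M)^{3/2}$ lower bound on the largest counting error under approximate privacy. Our Lemma~\ref{lem:step}(ii) is a version of that statement for additive noise, averaged over the location of the change.

For general linear queries, geometric methods determine the optimal error up to polylogarithmic factors \citep{hardt2010,bhaskara2012,nikolov2013}. That precision does not resolve the present question, whose answer is itself polylogarithmic. \citet{wei2026} prove asymptotic optimality of Gaussian noise among additive mechanisms in high dimension, for fixed $\delta>0$.

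Several tools are borrowed. Our covariance is that of the square-root counting mechanism \citep{fichtenberger2023,henzinger2023}. Our conversion to a pure certificate resembles the extension of private algorithms by \citet{borgs2018}, and its analysis uses the inequality for the Wills functional of \citet{mcmullen1991} and \citet{vitale1996}. The Laplace series in Remark~\ref{rem:tent} is the superregular random walk of \citet{boedihardjo2024} with a different calibration. In the lower bound, testing the summation matrix against the Hilbert matrix goes back to \citet{kwapien1970}, and the entropy argument is a form of correlation rounding \citep{raghavendra2012}.

\subsection{Contributions}

\begin{enumerate}[label=(\arabic*)]
\item We convert Gaussian noise with any covariance into log-concave noise with a pure certificate. The conversion applies whenever the Gaussian width of the whitened residual class is below $\epsilon$. It yields a mechanism for adaptive batch deletions with either count-based or set-based increment bounds.

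\item For count-based bounds, we determine the minimax variance over all additive noise, with its leading constant, for every fixed $\epsilon$ and $p$ and every sequence with $N\to\infty$. The competing noise may depend on the data, the deleted records, and its own past.

\item We show that the minimax expected largest error across releases has order $r(\log N)^{3/2}/\epsilon$, and that the same mechanism attains it.

\item We show that every random walk needs a variance factor of order at least $N$. We also show that both logarithmic orders occur for the actual residuals of logistic regression when the noise does not depend on the identities of the deleted records.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:setup} defines the problem. Section~\ref{sec:construction} constructs the noise and certifies the transcript. Section~\ref{sec:optimality} gives the minimax results, and Section~\ref{sec:discussion} describes their limits. All proofs are in the supplementary material.

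\section{Continual unlearning with general noise}
\label{sec:setup}

\subsection{Problem setup}

Let $D$ consist of $n$ records with losses $\ell_i(\beta)$, $\beta\in\R^p$. For a set $S$ of deleted indices, let $\widehat\beta_S$ minimize $L_S=\lambda\mathcal P+\sum_{i\notin S}\ell_i$, where $\mathcal P$ is a regularizer, and put $\widehat\beta=\widehat\beta_\varnothing$. The Newton update and its residual are
\[
\widetilde\beta_S=\widehat\beta+\{\nabla^2L_S(\widehat\beta)\}^{-1}\sum_{i\in S}\nabla\ell_i(\widehat\beta),
\qquad e_S=\widetilde\beta_S-\widehat\beta_S .
\]
A deletion path is a chain $\varnothing=S_0\subsetneq S_1\subsetneq\cdots\subsetneq S_T$ with $|S_T|\le M$. It is a full singleton path if $T=M$. A deletion policy chooses the next set, or stops, after seeing the earlier releases. Norms are Euclidean and logarithms are natural.

We use one result of \citet[Theorem~3.4 and the proof of Theorem~4.1]{kuang2026}. Suppose their Assumptions~3.1--3.3 hold and $M=o\{n/\polylog(n)\}$. On a data event of probability tending to one,
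\[
\|e_B\|\le r(|B|),\qquad \|e_B-e_A\|\le d(|B|)
\]
whenever $A\subset B$, $|B\setminus A|=1$ and $|B|\le M$. These count-based bounds have the form
\begin{equation}
r(j)=\alpha_nj^2,\qquad d(j)=\alpha_n\{2j-1+a_n(j-1)^2\},\qquad 0\le Ma_n\to0,
\label{eq:bounds}
\end{equation}
with $\alpha_n=O\{\polylog(n)/n^2\}$. We condition on such a data set and assume $\alpha_n>0$.

As in their Section~4.2, a residual assignment $\zeta$ maps each set of size at most $M$ to a vector in $\R^p$, with $\zeta(\varnothing)=0$. The class $\cU_0$ contains the assignments obeying the bounds $r$, and $\cU_\Delta$ contains those obeying the increment bounds $d$. The true residuals belong to both.

\subsection{Transcript certification}

An \emph{additive noise rule} generates $Z_t\in\R^p$ from $D$, the sets $S_1,\ldots,S_t$, and a random seed. Given an assignment $\zeta$, unlearning releases $\widehat\beta_{S_t}+\zeta(S_t)+Z_t$, which equals $\widetilde\beta_{S_t}+Z_t$ for the true residuals. Matched retraining releases $\widehat\beta_{S_t}+Z_t$. Each experiment runs the deletion policy on its own releases. Let $P$ and $Q$ be the laws of the two transcripts. We require
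\begin{equation}
P(F)\le e^\epsilon Q(F)+\delta,\qquad Q(F)\le e^\epsilon P(F)+\delta
\qquad\text{for all measurable }F.
\label{eq:cert}
\end{equation}
The rule \emph{certifies} a class $\cU$ if \eqref{eq:cert} holds for every $\zeta\in\cU$ and every policy. Throughout, $\epsilon>0$ and $p$ are fixed, $\delta\in[0,1)$ may vary with $n$, and
\[
N=\min\{M,\log(1/\delta)\},\qquad \log(1/0)=\infty .
\]

We say that a random vector $Z$ \emph{hides} a set $\mathcal B$ if the laws of $Z$ and $Z+u$ satisfy \eqref{eq:cert} for all $u\in\mathcal B$. It then also hides $-\mathcal B$, and it continues to hide $\mathcal B$ after independent noise is added.

\subsection{Utility}

We measure a rule by its largest directional second moment and by its expected largest noise:
\[
V=\sup_{\text{paths}}\max_{t\le T}\lambda_{\max}\{\E(Z_tZ_t^\top)\},
\qquad
E=\sup_{\text{paths}}\E\max_{t\le T}\|Z_t\| .
\]
For centered Gaussian noise, $V$ is the variance criterion of \citet{kuang2026}. The quantity $E$ differs from the expected largest parameter error relative to exact retraining by at most $r(M)$. Let $\mathfrak V(\cU)$ and $\mathfrak E(\cU)$ be the infima of $V$ and $E$ over all additive rules that certify $\cU$.

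For comparison, one release is certified with $\delta=0$ by noise with density proportional to $\exp\{-\epsilon\|z\|/r(M)\}$. Its variance in every direction is $(p+1)r(M)^2/\epsilon^2$.

\section{Noise construction and transcript certification}
\label{sec:construction}

We first construct noise with a pure certificate on a fixed grid. We then place the releases of an arbitrary deletion path on that grid.

\subsection{From Gaussian width to a pure certificate}

Under GDP, a covariance $\Sigma$ is judged by the radius of the whitened residual class, $\max_u\|\Sigma^{-1/2}u\|$ \citep[Theorem~4.4]{kuang2026}. The next theorem gives a pure certificate in terms of the Gaussian width of that class. Below, $G$ denotes a standard Gaussian vector of the appropriate dimension.

\begin{theorem}
\label{thm:width}
Let $K\subset\R^q$ be compact, convex and symmetric, let $\Sigma\succ0$, and suppose
\[
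w:=\E\max_{u\in K}u^\top\Sigma^{-1/2}G<\epsilon .
\]
Then
\[
f(z)\propto\int_0^\infty\exp\Big\{-\epsilon s-\frac12\min_{u\in sK}(z-u)^\top\Sigma^{-1}(z-u)\Big\}\,ds
\]
defines a positive, symmetric, log-concave probability density, and
\begin{equation}
f(z+u)\le e^\epsilon f(z)\qquad\text{for all }z\in\R^q,\ u\in K .
\label{eq:ratio}
\end{equation}
A vector with density $f$ can be written as $X'+X''$, where $X''\in sK$ for a random $s\ge0$, and
\[
\E e^{a^\top X'}\le e^{a^\top\Sigma a/2}\quad\text{for all }a\in\R^q,
\qquad
\E s^2\le\frac{2}{(\epsilon-w)^2}.
\]
\end{theorem}

The noise thus has a part that obeys the Gaussian bounds for $\Sigma$ and a part that lies in a random dilate of $K$. The bound on the dilation does not involve the dimension $q$.

We apply the theorem to the class of Lipschitz sequences
\[
\cK_m=\{u\in(\R^p)^m:\ \|u_k-u_{k-1}\|\le1/m\text{ for }1\le k\le m\},\qquad u_0=0 .
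\]
Let $C$ be the $m\times m$ lower triangular matrix with $C_{jk}=c_{j-k}$, where $c_i=\binom{2i}{i}4^{-i}$. Define
\[
\gamma_m=\sum_{i<m}c_i^2\le1+\frac{1+\log m}{\pi},
\qquad
\chi_p=\E\|N(0,I_p)\|=\frac{\sqrt2\,\Gamma\{(p+1)/2\}}{\Gamma(p/2)} .
\]
The bound on $\gamma_m$ follows from $c_i^2\le1/(\pi i)$.

\begin{corollary}
\label{cor:grid}
For $m\ge2$ and any $\epsilon>0$, Theorem~\ref{thm:width} applies to $K=\cK_m$ with
\[
\Sigma=\sigma^2CC^\top\otimes I_p,\qquad \sigma=\chi_p(1+\sqrt{\gamma_m})/\epsilon .
\]
The resulting noise $X=(X_1,\ldots,X_m)$ satisfies
\[
\max_k\lambda_{\max}\{\E(X_kX_k^\top)\}\le\frac{(1+\sqrt{\gamma_m})^2(\chi_p\sqrt{\gamma_m}+\sqrt2)^2}{\epsilon^2},
\qquad
\E\max_k\|X_k\|\le\frac{C_p(\log m)^{3/2}}{\epsilon},
\]
where $C_p$ depends only on $p$.
\end{corollary}

This law does not depend on the data, so $X$ can be drawn before any request arrives. A simpler law gives the same orders with a larger constant.

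\begin{remark}
\label{rem:tent}
Let $m=2^J$. For a dyadic interval $I\subseteq[0,1]$ of length at least $2/m$, let $\Delta_I$ be the tent function of height one supported on $I$. Put
\[
X_k=\xi_0\,k/m+\sum_I\xi_I\Delta_I(k/m),
\]
where all coordinates of the vectors $\xi_0,\xi_I$ are independent Laplace variables of scale $\{p(1+J/4)\}^{1/2}/\epsilon$. The density of $X$ satisfies \eqref{eq:ratio} for $K=\cK_m$. Its variances are $O(J^2/\epsilon^2)$ and its expected maximum is $O(J^{3/2}/\epsilon)$. Each $X_k$ involves at most $J+1$ coefficient vectors.
\end{remark}

\subsection{Releases along a deletion path}

Let $d_t$ be a bound on $\|\zeta(S_t)-\zeta(S_{t-1})\|$ that is determined by $D$ and $S_1,\ldots,S_t$. Suppose $\sum_td_t\le\Lambda$ on every path, where $\Lambda>0$. For count-based bounds, take
\begin{equation}
d_t=\sum_{j=|S_{t-1}|+1}^{|S_t|}d(j),\qquad
\Lambda=\sum_{j=1}^Md(j)=\{1+o(1)\}\,r(M).
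\label{eq:Lambda}
\end{equation}
The set-based bounds of \citet{kuang2026} may also be used, with $\Lambda^2$ equal to their path bound $D^{\mathrm{set}}$ or $D^{\mathrm{com}}$.

Let $m$ be the smallest power of two that is at least $N$. Set $\epsilon_2=\epsilon/\sqrt{\log m}$ and $\epsilon_1=\epsilon-\epsilon_2$. Draw $X$ from Corollary~\ref{cor:grid} with budget $\epsilon_1$, and put $X_0=0$. At release $t$, compute
\[
x_t=\frac1\Lambda\sum_{i\le t}d_i,\qquad k_t=\lfloor mx_t\rfloor,
\]
and add the noise
\begin{equation}
Z_t=\Lambda(X_{k_t}+W_t).
\label{eq:rule}
\end{equation}
The terms $W_t$ are independent of $X$ and conceal the change in the residual since the last grid point. They are chosen as follows.
\begin{enumerate}[label=(\alph*)]
\item If $\log(1/\delta)\ge M$, the $W_t$ are independent with density proportional to $e^{-\epsilon_2\|w\|}$.
\item If $\log(1/\delta)<M$, then $W_t=(2\sqrt m/\epsilon_2)\{\mathbb B(x_t)-\mathbb B(k_t/m)\}$, where $\mathbb B$ is a standard Brownian motion in $\R^p$.
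\end{enumerate}
In case (b), $W_t$ is a random walk of the kind used by \citet{kuang2026}, restarted at each grid point.

\begin{theorem}
\label{thm:transcript}
For all sufficiently large $N$, the rule \eqref{eq:rule} satisfies \eqref{eq:cert} for every deletion policy and every assignment obeying the bounds $d_t$. In case (a), it does so with $\delta=0$. As $N\to\infty$,
\[
V\le\{1+o(1)\}\Big(\frac{\chi_p\Lambda\log N}{\pi\epsilon}\Big)^2,
\qquad
E=O\Big\{\frac{\Lambda(\log N)^{3/2}}{\epsilon}\Big\}.
\]
\end{theorem}

\section{Efficiency and optimality}
\label{sec:optimality}

\subsection{Minimax variance and largest error}

The main result shows that Theorem~\ref{thm:transcript} cannot be improved for count-based bounds.

\begin{theorem}
\label{thm:minimax}
Suppose \eqref{eq:bounds} holds and $N\to\infty$. For $\cU=\cU_\Delta$ and for $\cU=\cU_0\cap\cU_\Delta$,
\[
\mathfrak V(\cU)=\{1+o(1)\}\,\frac{\chi_p^2}{\pi^2}\,\frac{r(M)^2(\log N)^2}{\epsilon^2},
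\qquad
\mathfrak E(\cU)=\Theta\Big\{\frac{r(M)(\log N)^{3/2}}{\epsilon}\Big\}.
\]
The rule \eqref{eq:rule} attains both bounds. The lower bounds already hold along any one full singleton path.
\end{theorem}

The lower bounds rest on two lemmas. The first turns a certificate into a bound on the scores for a step change. Its proof uses that, when $\delta$ is small, exponentially many residual sequences are concealed on one common event. The direction of each increment can then be chosen after the noise is seen.

\begin{lemma}
\label{lem:score}
Fix $\kappa\ge1$ and let $m\to\infty$. Suppose $m=o\{\log(1/\delta)\}$, or $p=1$ and $m\le\log(1/\delta)$. Let $Z\in(\R^p)^m$ hide a set $\mathcal B\subseteq\kappa\cK_m$ whose convex hull contains $\cK_m$. Let $\widetilde Z$ be $Z$ plus an independent random walk with $N\{0,(m^{-1}\log m)I_p\}$ steps, and let $f$ be the density of $\widetilde Z$. Then
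\[
\frac1m\sum_{t=1}^m\E\|\Psi_t\|\le\epsilon+o(1),
\qquad\text{where }\Psi_t=\sum_{k\ge t}\nabla_k\log f(\widetilde Z)
\]
and $\nabla_k$ is the gradient in the $k$th block.
\end{lemma}

The second lemma says that a step is detectable in any noise of moderate size. Let $l_t=(\mathbf 1\{k\ge t\})_{k=1}^m$. For a random vector $y\in\R^m$, define
\[
\mathsf T_y(h)=\frac1m\sum_{t=1}^m\TV(y,\,y+hl_t),
\]
where $\TV$ is the total variation distance between the laws. Let $\Phi$ be the standard normal distribution function.

\begin{lemma}
\label{lem:step}
Let $m\to\infty$, and let $y\in\R^m$ have an arbitrary law for each $m$.

\textnormal{(i)} If $m^{-1}\sum_k\E y_k^2\le(\sigma\log m/\pi)^2$ for a fixed $\sigma>0$, then for every fixed $h>0$,
\[
\liminf_{m\to\infty}\mathsf T_y(h)\ge2\Phi\Big(\frac{h}{2\sqrt{\sigma^2+h^2}}\Big)-1 .
\]

\textnormal{(ii)} There is a universal constant $C_0$ such that, for all large $m$, if $R=\E\max_k|y_k|\in(0,\infty)$, then
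$\mathsf T_y\{C_0R/(\log m)^{3/2}\}\ge1/4$.
\end{lemma}

To first order in $h$, the bound in (i) is the distance between $N(0,\sigma^2)$ and $N(h,\sigma^2)$, although no distributional assumption is made on $y$. The proof forms one statistic for each of several bands of time scales. Given the values of $y$ before $t$, these statistics are nearly independent for most $t$, so the central limit theorem applies to their sum. The constant $\chi_p$ in Theorem~\ref{thm:minimax} comes from this Gaussian limit, and the factor $1/\pi$ comes from Hilbert's inequality.

\subsection{Gaussian noise and random walks}

Gaussian noise admits no pure certificate. As $\delta\to0$, the exact calibration of \citet{balle2018} shows that the last release alone requires Gaussian variance $\{2+o(1)\}r(M)^2\log(1/\delta)/\epsilon^2$. Changing the step distribution of the random walk does not remove this cost.

\begin{corollary}
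\label{cor:walk}
Under the conditions of Theorem~\ref{thm:minimax}, suppose a rule certifies $\cU_0\cap\cU_\Delta$ and has independent increments along some full singleton path. Then $V\ge c\,Nr(M)^2/\epsilon^2$ for a universal $c>0$ and all large $n$.
\end{corollary}

The following table gives the orders of $V$ in units of $r(M)^2/\epsilon^2$. The last column assumes $\log(1/\delta)\le M$ and $\delta\to0$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Noise & $\delta=0$ & $\delta>0$\\
\midrule
Gaussian, best covariance & none exists & $\log(1/\delta)$\\
Random walk, any steps & at least $M$ & at least $\log(1/\delta)$\\
Laplace binary tree & $(\log M)^3$ & $(\log M)^3$\\
Minimax & $(\log M)^2$ & $\{\log\log(1/\delta)\}^2$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Actual residuals and nonadditive mechanisms}

The classes in Theorem~\ref{thm:minimax} contain assignments that need not be Newton residuals. If the noise does not depend on the identities of the deleted records, the same orders are forced by the true residuals of one typical data set.

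\begin{proposition}
\label{prop:logistic}
Let $p=1$. Let the records be independent, with $x_i$ uniform on $\{-1,1\}$ and $y_i\mid x_i$ following a logistic model with a fixed coefficient $\beta^\star>0$. Fit logistic regression with a fixed ridge penalty $\lambda\beta^2$. Suppose $M=o(n)$ and $N\to\infty$.

Consider noise vectors $(Z_1,\ldots,Z_M)$ whose law may depend on $D$ but not on the deletions, and require \eqref{eq:cert} for the true residuals under singleton deletions. With probability tending to one over $D$, the infima of $V$ and $E$ over such noise are, respectively,
\[
\Theta\Big\{\frac{M^4(\log N)^2}{n^4\epsilon^2}\Big\}
\qquad\text{and}\qquad
\Theta\Big\{\frac{M^2(\log N)^{3/2}}{n^2\epsilon}\Big\}.
\]
\end{proposition}

Additivity can also be dropped if the mechanism must work for every sequence of models. This follows from the averaging argument used for oblivious mechanisms by \citet{bhaskara2012}.

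\begin{remark}
\label{rem:kernel}
Fix a full singleton path. Let $\mathsf Q(\cdot\mid b)$ be any Markov kernel from unperturbed sequences $b\in(\R^p)^M$ to released sequences. Suppose $\mathsf Q(\cdot\mid b)$ and $\mathsf Q(\cdot\mid b+u)$ satisfy \eqref{eq:cert} for every $b$ and every residual sequence $u$ allowed by $\cU_0\cap\cU_\Delta$. Define $V$ and $E$ from the difference between the output and $b$, in the worst case over $b$. Then the lower bounds of Theorem~\ref{thm:minimax} still hold. This covers biased mechanisms and noise that reacts to earlier releases.
\end{remark}

\section{Discussion}
\label{sec:discussion}

Whether intermediate releases are free depends on the certificate. They are free under GDP. Under $(\epsilon,\delta)$ certification they multiply the variance by a factor of order $(\log N)^2$, with the constant given in Theorem~\ref{thm:minimax}, and the largest error by a factor of order $(\log N)^{3/2}$.

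The results are asymptotic in $N$, and we report no experiments. The relative correction in our variance upper bound is of order $(\log N)^{-1/2}$, so we do not claim an improvement over the Gaussian random walk at moderate values of $\delta$. We do not give an exact polynomial-time sampler for the density in Theorem~\ref{thm:width}. The series in Remark~\ref{rem:tent} is easy to sample but loses a constant factor.

The leading constant of $\mathfrak E$ remains undetermined. Our lower bounds also do not cover rules that exploit set-based bounds or further smoothness of the loss by adapting to the deleted records. Such rules may need less noise on particular data sets.

\clearpage
\section*{Supplementary material}

This supplement first proves the results of Section~\ref{sec:construction}. It then proves the two lemmas of Section~\ref{sec:optimality} and derives the lower bounds from them.

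\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{supp.\arabic{section}}

\section{Proofs of the upper bounds}

\subsection{Proof of Theorem~\ref{thm:width}}
\begin{proof}
After the change of variables $z\mapsto\Sigma^{-1/2}z$, we may assume $\Sigma=I_q$. Put
\[
\psi_s(z)=\tfrac12\dist(z,sK)^2,\qquad
\mathcal W(s)=(2\pi)^{-q/2}\int e^{-\psi_s(z)}\,dz .
\]
We use the following inequality \citep{mcmullen1991,vitale1996}: for every nonempty compact convex $K'\subset\R^q$,
\[
(2\pi)^{-q/2}\int e^{-\dist(z,K')^2/2}\,dz\le\exp\Big(\E\max_{u\in K'}u^\top G\Big).
\]
It gives $\mathcal W(s)\le e^{ws}$. Hence $e^{-\epsilon s-\psi_s(z)}$ is integrable over $s\ge0$ and $z\in\R^q$. Let $(s,X)$ have density proportional to this function. Then $X$ has density $f$, which is positive and symmetric.

\textit{The dilation.}
The set $\{(s,u):s\ge0,\ u\in sK\}$ is convex, so $\psi_s(z)$ is jointly convex in $(s,z)$. By Pr\'ekopa's theorem on marginals, $f$ and $\mathcal W$ are log-concave. The function $\log\mathcal W(s)-ws$ is concave, nonpositive, and zero at $s=0$, so it is nonincreasing. The density of $s$ is therefore proportional to $e^{-(\epsilon-w)s}$ times a nonincreasing function. Thus $s$ is stochastically smaller than an exponential variable of rate $\epsilon-w$, and $\E s^2\le2/(\epsilon-w)^2$.

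\textit{The density ratio.}
For $u\in K$, convexity gives $sK+u\subseteq(s+1)K$, so $\psi_{s+1}(z+u)\le\psi_s(z)$. Restricting the integral for $f(z+u)$ to $[1,\infty)$ gives $f(z+u)\ge e^{-\epsilon}f(z)$. Replacing $(z,u)$ by $(z+u,-u)$ gives \eqref{eq:ratio}.

\textit{The decomposition.}
Let $\Pi_s$ be the projection onto $sK$, and set $X''=\Pi_sX$ and $X'=X-X''$. For every $a$,
\[
\psi_s(z-a)\le\tfrac12\|z-a-\Pi_sz\|^2=\psi_s(z)-a^\top(z-\Pi_sz)+\tfrac12\|a\|^2 .
\]
Consequently,
\[
\int e^{a^\top(z-\Pi_sz)-\psi_s(z)}\,dz\le e^{\|a\|^2/2}\int e^{-\psi_s(z-a)}\,dz=e^{\|a\|^2/2}\int e^{-\psi_s(z)}\,dz .
\]
This is $\E(e^{a^\top X'}\mid s)\le e^{\|a\|^2/2}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:grid}}
\begin{proof}
The $c_i$ are the Taylor coefficients of $(1-x)^{-1/2}$, so $C^2$ is the lower triangular matrix of ones. Thus $u\in\cK_m$ if and only if $u=(C^2\otimes I_p)v$ with $\|v_k\|\le1/m$ for all $k$. The vector $\Sigma^{-1/2}G$ has the same law as $\sigma^{-1}(C^{-\top}\otimes I_p)G$. Every row and every column of $C$ has squared norm at most $\gamma_m$. Hence
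\[
w=\frac1{\sigma m}\sum_{k=1}^m\E\big\|\{(C^\top\otimes I_p)G\}_k\big\|
\le\frac{\chi_p\sqrt{\gamma_m}}{\sigma}=\epsilon-\frac{\epsilon}{1+\sqrt{\gamma_m}} .
\]
Theorem~\ref{thm:width} applies and gives $(\E s^2)^{1/2}\le\sqrt2(1+\sqrt{\gamma_m})/\epsilon$. For a unit vector $\theta$, the variable $\theta^\top X_k'$ is sub-Gaussian with variance proxy $\sigma^2\gamma_m$, so its second moment is at most $\sigma^2\gamma_m$. Also $\|X_k''\|\le s$ for all $k$. Minkowski's inequality gives the first claim. The sub-Gaussian maximal inequality over the $pm$ coordinates gives
\[
\E\max_k\|X_k\|\le\sigma\{2p\gamma_m\log(2pm)\}^{1/2}+\E s,
\]
which proves the second.
\end{proof}

\subsection{Proof of Remark~\ref{rem:tent}}
\begin{proof}
Let $g$ be one coordinate of the piecewise linear interpolation of $u\in\cK_m$ on $[0,1]$. Let $h_I$ be the Haar function on $I$ with unit $L_2$ norm. Integrating the Haar expansion of $g'$ gives
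\[
g(x)=g(1)x+\sum_Ig_I\Delta_I(x),\qquad g_I=\tfrac12|I|^{1/2}\langle g',h_I\rangle .
\]
Since $\sum_I|I|=J$, the Cauchy--Schwarz and Bessel inequalities give
\[
|g(1)|+\sum_I|g_I|\le(1+J/4)^{1/2}\|g'\|_{L_2}.
\]
The squares of $\|g'\|_{L_2}$ sum to at most one over the $p$ coordinates. The coefficient vector of $u$ therefore has $\ell_1$ norm at most $\{p(1+J/4)\}^{1/2}$. The map from coefficients to grid values is a linear bijection, so \eqref{eq:ratio} follows.

Write $b$ for the Laplace scale. Each coordinate $x$ of $X_k$ is a sum of at most $J+1$ independent Laplace variables with weights in $[0,1]$. Hence $\E x^2\le2b^2(J+1)$ and $\E e^{\pm x/(2b)}\le(4/3)^{J+1}$. The expected largest absolute coordinate is then at most $2b\{\log(2pm)+(J+1)\log(4/3)\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transcript}}
\begin{proof}
Take $N$ large enough that $m\ge4$ and $\epsilon_2\le2m$. By conditioning on its seed, we may assume the policy is deterministic. Given the history, subtracting $\widehat\beta_{S_t}$ from a release and dividing by $\Lambda$ is invertible. We may therefore take release $t$ to be
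\[
\iota\,u(x_t)+X_{k_t}+W_t,
\]
where $\iota=1$ for unlearning and $\iota=0$ for retraining. Here $u$ interpolates the values $u(x_t)=\zeta(S_t)/\Lambda$ linearly and is constant on $[x_T,1]$. It is $1$-Lipschitz with $u(0)=0$, and its restriction to $[0,x_t]$ is determined once $S_t$ is chosen.

\textit{An enlarged transcript.}
After $S_t$ is chosen, reveal in order the variables $A_k=\iota u(k/m)+X_k$, $k\le k_t$, that have not yet been revealed. Then reveal $F_t=\iota\theta_t+\omega_t$, defined as follows. In case (a),
\[
\theta_t=u(x_t)-u(k_t/m),\qquad\omega_t=W_t .
\]
In case (b), with $x_t^-=\max\{x_{t-1},k_t/m\}$,
\[
\theta_t=u(x_t)-u(x_t^-),\qquad\omega_t=(2\sqrt m/\epsilon_2)\{\mathbb B(x_t)-\mathbb B(x_t^-)\}.
\]
If $x_t^-=x_t$, then $F_t=0$ in both experiments and we omit it. After the last release, reveal the remaining $A_k$. Release $t$ equals $A_{k_t}+F_t$ in case (a) and $A_{k_t}+\sum_{i\le t:\,k_i=k_t}F_i$ in case (b), where $A_0=0$. It thus suffices to prove \eqref{eq:cert} for the enlarged transcript.

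Each shift is determined by the items revealed before it. The items preceding $A_k$ determine $X_1,\ldots,X_{k-1}$ and are functions of these variables and of noise independent of $X$. Hence the conditional densities of the $A_k$ multiply to the joint density $f$ of $X$, evaluated at $A-\iota\bar u$, where $\bar u=(u(k/m))_{k\le m}\in\cK_m$. The log likelihood ratio of the two experiments is therefore
\[
\log\frac{f(A-\bar u)}{f(A)}+\mathcal L,
\qquad
\mathcal L=\sum_t\log\frac{f_t(F_t-\theta_t)}{f_t(F_t)},
\]
where $f_t$ is the conditional density of $\omega_t$. By \eqref{eq:ratio}, the first term is at most $\epsilon_1$ in absolute value.

\textit{Case (a).}
We have $\|\theta_t\|\le1/m$ and $T\le M\le m$. Thus $|\mathcal L|\le\epsilon_2\sum_t\|\theta_t\|\le\epsilon_2$, and \eqref{eq:cert} holds with $\delta=0$.

\textit{Case (b).}
Let $\vartheta_t$ be $\theta_t$ divided by the conditional standard deviation of a coordinate of $\omega_t$. Since $\|\theta_t\|\le x_t-x_t^-$,
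\[
\sum_t\|\vartheta_t\|^2\le\frac{\epsilon_2^2}{4m}\sum_t(x_t-x_t^-)\le\mu^2,\qquad\mu:=\frac{\epsilon_2}{2\sqrt m}.
\]
Under unlearning, $\mathcal L=\sum_t(\vartheta_t^\top G_t+\|\vartheta_t\|^2/2)$, where $\vartheta_t$ is predictable and $G_t$ is conditionally standard Gaussian. The exponential martingale bound gives
\[
\Pp\Big(\sum_t\vartheta_t^\top G_t>\mu\sqrt{2m}\Big)\le e^{-m}\le\delta .
\]
Outside this event, $\mathcal L\le\epsilon_2/\sqrt2+\epsilon_2^2/(8m)\le\epsilon_2$. The full log likelihood ratio thus exceeds $\epsilon$ with probability at most $\delta$, which gives one inequality in \eqref{eq:cert}. The same argument for $-\mathcal L$ under retraining gives the other.

\textit{Size of the noise.}
Along a fixed path, $W_t$ is centered and independent of $X$. Its directional variance is $(p+1)/\epsilon_2^2$ in case (a) and at most $4/\epsilon_2^2$ in case (b). Both are $O(\log m)/\epsilon^2$. Since $\epsilon_1/\epsilon\to1$ and $\log m/\log N\to1$, Corollary~\ref{cor:grid} gives the bound on $V$.

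In case (a), $\max_t\|W_t\|$ is a maximum of at most $m$ gamma variables and has mean $O(\log m)/\epsilon_2$. In case (b), it is at most the largest of $m$ suprema of Brownian motions, each run to variance $4/\epsilon_2^2$. By the reflection principle, its mean is $O(\sqrt{\log m})/\epsilon_2$. Both means are $O\{(\log m)^{3/2}\}/\epsilon$, and Corollary~\ref{cor:grid} gives the bound on $E$.
\end{proof}

\section{Proofs of the lower bounds}

\subsection{Proof of Lemma~\ref{lem:score}}
\begin{proof}
Let $B$ be the added walk, let $\Omega$ be its covariance, and put $v=\log m$. For $u\in\kappa\cK_m$,
\[
u^\top\Omega^{-1}u=\frac mv\sum_t\|u_t-u_{t-1}\|^2\le\frac{\kappa^2}{v}.
\]
The density $f$ is smooth and positive. The function $\log f(z)+z^\top\Omega^{-1}z/2$ is the logarithm of a Laplace transform and is therefore convex. Hence, for $u\in\kappa\cK_m$,
\begin{equation}
u^\top\nabla\log f(z)\le\log\frac{f(z+u)}{f(z)}+\frac{\kappa^2}{2v}.
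\label{eq:semiconvex}
\end{equation}
Also $\nabla\log f(\widetilde Z)=-\Omega^{-1}\E(B\mid\widetilde Z)$, so Jensen's inequality gives
\begin{equation}
\E\|\Omega^{1/2}\nabla\log f(\widetilde Z)\|^2\le pm .
\label{eq:fisher}
\end{equation}

Fix $\eta\in(0,1)$. Choose a finite set $\mathcal N$ of unit vectors with $\max_{\theta\in\mathcal N}\theta^\top z\ge(1-\eta)\|z\|$ for all $z\in\R^p$, taking $\mathcal N=\{-1,1\}$ if $p=1$. By Carath\'eodory's theorem, each sequence with all increments in $\mathcal N/m$ is a convex combination of at most $pm+1$ points of $\mathcal B$. Collect these points in a set $\mathcal A$, so that $|\mathcal A|\le(pm+1)|\mathcal N|^m$. Summation by parts gives $u^\top\nabla\log f(\widetilde Z)=\sum_t(u_t-u_{t-1})^\top\Psi_t$. Hence
\begin{equation}
\frac{1-\eta}{m}\sum_t\|\Psi_t\|\le\max_{u\in\mathcal A}u^\top\nabla\log f(\widetilde Z).
\label{eq:net}
\end{equation}

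For $u\in\mathcal A$, let $F_u=\{z:f(z+u)>e^{\epsilon+\eta}f(z)\}$. Since $\widetilde Z$ hides $-\mathcal A$,
\[
e^{\epsilon+\eta}\,\Pp(\widetilde Z\in F_u)\le\Pp(\widetilde Z-u\in F_u)\le e^\epsilon\,\Pp(\widetilde Z\in F_u)+\delta .
\]
Thus $\Pp(\widetilde Z\in F_u)\le\delta/\eta$. Bound the right side of \eqref{eq:net} by \eqref{eq:semiconvex} outside $\bigcup_uF_u$, and by the Cauchy--Schwarz inequality and \eqref{eq:fisher} on that union. This gives
\[
\frac{1-\eta}{m}\sum_t\E\|\Psi_t\|\le\epsilon+\eta+\frac{\kappa^2}{2v}+\kappa\Big(\frac{pm\,|\mathcal A|\,\delta}{v\eta}\Big)^{1/2}.
\]
Under either condition on $\delta$, we have $m|\mathcal A|\delta\to0$. Let $m\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

In both parts, $t$ is uniform and independent of $y$. A prime marks a statistic computed from $y+hl_t$ in place of $y$. We construct a test that may depend on $t$. The difference between its rejection probabilities under $y+hl_t$ and under $y$ is a lower bound on the average total variation distance.

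\begin{proof}[Proof of part (i)]
Fix $0<h_0<h_1<h$ and an integer $k\ge2$. Put $g=k^3$, and let $b$ be the largest integer with $m'=(bg)^k\le m$. As $m\to\infty$, we have $m'/m\to1$ and $\log b/\log m\to1/k$. We may therefore use only the first $m'$ coordinates and take $t$ uniform on $I_0=\{1,\ldots,m'\}$. Write $o_k(1)$ for a term whose absolute value has an upper limit, as $m\to\infty$, that tends to zero as $k\to\infty$.

For $i=1,\ldots,k$, split $I_{i-1}$ into $b$ equal consecutive intervals $J_{i,1},\ldots,J_{i,b}$. Let $J_i=J_{i,a_i}$ be the one containing $t$. Split $J_i$ into $g$ equal consecutive intervals, and let $I_i$ be the one containing $t$. Thus $I_k=\{t\}$. With $\bar y(I)$ denoting the average of $y$ over $I$, define
\[
X_i=\frac1{\log m}\sum_{j\ne a_i}\frac{\bar y(J_{i,j})-\bar y(I_{i-1})}{j-a_i}.
\]
This statistic uses only the coordinates of $y$ in $I_{i-1}$, and it depends on $t$ only through $J_i$.

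\textit{1. Second moments.}
Hilbert's inequality states that $\sum_a\{\sum_{j\ne a}z_j/(j-a)\}^2\le\pi^2\sum_jz_j^2$. Since $a_i$ is uniform given $y$ and $I_{i-1}$,
\[
\E X_i^2\le\frac{\pi^2}{(\log m)^2}\,\E\{\bar y(J_i)-\bar y(I_{i-1})\}^2 .
\]
For fixed $y$, the averages over $I_0\supset J_1\supset I_1\supset\cdots\supset I_k$ form a martingale ending at $y_t$. Orthogonality of its increments gives
\begin{equation}
\sum_{i=1}^k\E X_i^2\le\frac{\pi^2\,\E y_t^2}{(\log m)^2}\le\sigma^2+o(1).
\label{eq:energy}
\end{equation}

\textit{2. Effect of the step.}
The average of $l_t$ over $J_{i,j}$ is one for $j>a_i$ and zero for $j<a_i$. Let $\omega\in[0,1]$ be its average over $I_{i-1}$. Then
\[
X_i'-X_i=\frac h{\log m}\Big\{(1-\omega)\sum_{j=1}^{b-a_i}\frac1j+\omega\sum_{j=1}^{a_i-1}\frac1j\Big\}
\ge\frac{h\log\min(a_i,\,b+1-a_i)}{\log m}.
\]
With probability $1-o(1)$, the minimum is at least $b/\log b$ for every $i$. For large $m$, it follows that $X_i'\ge X_i+h_1/k$ for every $i$ on this event.

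Put $\tau=k^{-1/4}$. Let $\phi$ clip its argument to $[-\tau,\tau]$ and then round it toward zero to a multiple of $k^{-2}$. This function is nondecreasing, takes at most $3k^2$ values, and satisfies $|\phi(x)|\le\min(|x|,\tau)$. Define
\[
A_i=\phi(X_i),\qquad U=\sum_{i=1}^kA_i .
\]
For large $k$, the condition $|X_i|\le\tau/2$ implies $\phi(X_i+h_1/k)-\phi(X_i)\ge h_1/k-2k^{-2}$. By \eqref{eq:energy}, the expected number of indices with $|X_i|>\tau/2$ is at most $4\{\sigma^2+o(1)\}\sqrt k$. This number is therefore at most $k^{3/4}$ with probability $1-o_k(1)$. At those indices, monotonicity still gives $A_i'\ge A_i$ on the event above. Hence
\begin{equation}
\Pp(U'\ge U+h_0)=1-o_k(1).
\label{eq:shift}
\end{equation}

\textit{3. Near independence.}
Let $\mathcal G$ be generated by $t$ and $y_{<t}=(y_s)_{s<t}$, and let $H$ denote Shannon entropy. Compare the conditional law of $(A_1,\ldots,A_k)$ given $\mathcal G$ with the product of its marginals. The expected Kullback--Leibler divergence between them is
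\begin{equation}
\sum_{i=1}^k\{H(A_i\mid\mathcal G)-H(A_i\mid\mathcal G,A_{i+1},\ldots,A_k)\}.
\label{eq:correlation}
\end{equation}
Fix $t$ and $i$. The vector $y_{<t}$ contains $y_{<\min I_i}$. Both $y_{<t}$ and $A_{i+1},\ldots,A_k$ are functions of $y_{\le\max I_i}$. For this value of $t$, the $i$th term is therefore at most
\[
H(A_i\mid y_{<\min I_i})-H(A_i\mid y_{\le\max I_i}).
\]
Now fix $J_i$ and let $I_i$ range over its $g$ consecutive subintervals. The random variable $A_i$ is the same for all of them, so these $g$ differences telescope. Their sum is at most $H(A_i)\le\log(3k^2)$. Averaging over $t$ shows that \eqref{eq:correlation} is at most $k\log(3k^2)/g=\log(3k^2)/k^2$. By Pinsker's and Jensen's inequalities, the expected total variation distance between the conditional law and the product of its marginals is $o_k(1)$.

\textit{4. The test.}
Let $\nu=\E(U\mid\mathcal G)$ and $s^2=\sum_i\operatorname{Var}(A_i\mid\mathcal G)$. By \eqref{eq:energy}, $\E s^2\le\sigma^2+o(1)$. Define
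\[
F(v)=2\Phi\{h_0/(2\sqrt v)\}-1,\qquad F(0)=1 .
\]
Under the product law, $U-\nu$ is a sum of independent centered variables bounded by $2\tau$, with variance $s^2$. If $s\ge\sqrt\tau$, the Berry--Esseen theorem shows that $|U-\nu|<h_0/2$ has probability at least $F(s^2)-O(\sqrt\tau)$. If $s<\sqrt\tau$, Chebyshev's inequality gives probability at least $1-4\tau/h_0^2$. By Step~3, under the true law,
\[
\Pp(|U-\nu|<h_0/2)\ge\E F(s^2)-o_k(1).
\]
The function $F$ is decreasing. Its derivative is a negative multiple of $z^3e^{-z^2/2}$ at $z=h_0/(2\sqrt v)$, so $F$ is convex for $v\ge h_0^2/12$. Jensen's inequality gives
\[
\E F(s^2)\ge\E F(s^2+h^2)\ge F(\sigma^2+h^2)-o(1).
\]

Reject when $U>\nu+h_0/2$. The threshold is a function of $(t,y_{<t})$, which the step does not change. By \eqref{eq:shift},
\begin{align*}
\Pp(U'>\nu+h_0/2)-\Pp(U>\nu+h_0/2)
&\ge\Pp(|U-\nu|<h_0/2)-o_k(1)\\
&\ge F(\sigma^2+h^2)-o_k(1).
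\end{align*}
Let $m\to\infty$, then $k\to\infty$, and finally $h_0\uparrow h$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $k=\lfloor\log_3m\rfloor$, and take $t$ uniform on $I_0=\{1,\ldots,3^k\}$. Since $3^k\ge m/3$, it suffices to find a test whose rejection probabilities differ by at least $3/4$.

For $i=1,\ldots,k$, split $I_{i-1}$ into three equal consecutive intervals. Let $I_i$ be the one containing $t$, and let $a_i\in\{1,2,3\}$ be its position. Let $\mu_{i,1},\mu_{i,2},\mu_{i,3}$ be the maxima of $y$ over the three intervals. Write $\mu_i$ for the largest of them and $\rho_i$ for their range. Given $y$ and $I_{i-1}$, the mean of $\mu_i-\mu_{i,a_i}$ is at least $\rho_i/3$. These differences telescope to $\max_{I_0}y-y_t$, so
\begin{equation}
\sum_{i=1}^k\E\rho_i\le6R .
\label{eq:ranges}
\end{equation}

Set $\rho=3600R/k$ and $h=40\rho/\sqrt k$, so that $h\le\rho/2$ for large $k$. Reading positions modulo three, define
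\[
X_i=\max(\mu_{i,a_i+1}-\mu_i,\,-\rho)-\max(\mu_{i,a_i-1}-\mu_i,\,-\rho),
\qquad U=\sum_{i=1}^kX_i .
\]
We have $|X_i|\le\rho$, and the three possible values of $X_i$ given $y$ and $I_{i-1}$ sum to zero. For fixed $y$, the $X_i$ are thus martingale differences. Hence $\E U^2\le k\rho^2$ and $\Pp(|U|\ge4\rho\sqrt k)\le1/16$.

The step raises $\mu_{i,j}$ by $h$ if $j>a_i$, by zero if $j<a_i$, and by an amount in $[0,h]$ if $j=a_i$. If $\rho_i\le\rho/2$, no truncation occurs before or after the step, and $X_i'-X_i=h\mathbf 1\{a_i=2\}$. In every case, $X_i'-X_i\ge-2h$. Thus
\[
U'-U\ge h\,\#\{i:a_i=2\}-3h\,\#\{i:\rho_i>\rho/2\}.
\]
The first count is at least $3k/10$ with probability $1-o(1)$. By \eqref{eq:ranges}, the second has mean at most $k/300$, so it is at most $k/30$ with probability at least $9/10$. When both events occur, $U'-U\ge hk/5=8\rho\sqrt k$.

Reject when $U>4\rho\sqrt k$. The rejection probabilities differ by at least $1-1/16-1/10-o(1)$, which exceeds $3/4$ for large $k$. This proves $\mathsf T_y(144000R/k^{3/2})\ge1/4$. The proof uses $R$ only as an upper bound on $\E\max_s|y_s|$, so the conclusion also holds for every larger step. Since $k\ge(\log m)/2$ for large $m$, the claim follows.
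\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}
\label{app:minimax}
\begin{proof}
Theorem~\ref{thm:transcript} and \eqref{eq:Lambda} give the upper bounds for $\cU_\Delta$, and hence for the smaller class $\cU_0\cap\cU_\Delta$. It suffices to prove the lower bounds for the smaller class.

\par\medskip\noindent\textbf{Bounds on the grid.}
We first show that any $Z$ satisfying the hypotheses of Lemma~\ref{lem:score} obeys
\begin{equation}
\max_k\lambda_{\max}\{\E(Z_kZ_k^\top)\}\ge\{1-o(1)\}\Big(\frac{\chi_p\log m}{\pi\epsilon}\Big)^2,
\qquad
\E\max_k\|Z_k\|\ge\frac{c(\log m)^{3/2}}{\epsilon}
\label{eq:gridlower}
\end{equation}
for a constant $c>0$ and all large $m$.

For $\theta$ uniform on the unit sphere, the polar decomposition of a Gaussian vector gives $\E|\theta^\top z|=\sqrt{2/\pi}\,\|z\|/\chi_p$. By Lemma~\ref{lem:score}, some unit vector $\theta$ therefore satisfies
\[
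\frac1m\sum_t\E|\theta^\top\Psi_t|\le\frac{\sqrt{2/\pi}}{\chi_p}\{\epsilon+o(1)\}.
\]
Put $y_k=\theta^\top\widetilde Z_k$. For any vector $a$, integration along a segment gives $\TV(\widetilde Z,\widetilde Z+ha)\le(h/2)\int|a^\top\nabla f|$. Take $a=l_t\otimes\theta$, for which the integral is $\E|\theta^\top\Psi_t|$. Projection cannot increase total variation, so
\begin{equation}
\mathsf T_y(h)\le\frac{h\{\epsilon+o(1)\}}{\sqrt{2\pi}\,\chi_p}
\qquad\text{for all }h>0,
\label{eq:tvupper}
\end{equation}
where the $o(1)$ term does not depend on $h$.

Suppose the first bound in \eqref{eq:gridlower} fails. The added walk contributes at most $\log m$ to $\E y_k^2$. Along a subsequence, the hypothesis of Lemma~\ref{lem:step}(i) then holds for some $\sigma<\chi_p/\epsilon$. That lemma and \eqref{eq:tvupper} give
\[
2\Phi\Big(\frac h{2\sqrt{\sigma^2+h^2}}\Big)-1\le\frac{h\epsilon}{\sqrt{2\pi}\,\chi_p}
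\qquad\text{for all }h>0 .
\]
Dividing by $h$ and letting $h\to0$ gives $1/\sigma\le\epsilon/\chi_p$, a contradiction.

For the second bound, let $R=\E\max_k|y_k|$, which is positive and may be assumed finite. Lemma~\ref{lem:step}(ii) and \eqref{eq:tvupper} give $R\ge c'(\log m)^{3/2}/\epsilon$ for a constant $c'>0$. By Doob's inequality, $R\le\E\max_k\|Z_k\|+2\sqrt{\log m}$. This proves \eqref{eq:gridlower}.

\par\medskip\noindent\textbf{Embedding the grid.}
Fix a full singleton path, and let $(Z_1,\ldots,Z_M)$ be the noise of a certifying rule along it. Write $\Lambda_j=\sum_{i\le j}d(i)$, so that $\Lambda_M=\Lambda$. For large $n$, \eqref{eq:bounds} gives
\[
\max_jd(j)\le3\Lambda/M,\qquad r(j)\le\Lambda_j\le(1+Ma_n)r(j).
\]
For $m\le M/6$, let $j_k$ be the least $j$ with $\Lambda_j\ge k\Lambda/m$. Then $j_0=0$, $j_m=M$, and $\Lambda_{j_k}-\Lambda_{j_{k-1}}\ge(1-3m/M)\Lambda/m$. Put
\[
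\Lambda'=\frac{1-3m/M}{1+Ma_n}\,\Lambda .
\]
Given $u\in\cK_m$, define an assignment $\zeta$ that depends only on the deletion count $j$. It equals $\Lambda'u_k$ at $j=j_k$ and is linear in $\Lambda_j$ between these counts. Its increment at count $j$ has norm at most $d(j)/(1+Ma_n)$. Its value at count $j$ therefore has norm at most $r(j)$, and $\zeta\in\cU_0\cap\cU_\Delta$. Applying \eqref{eq:cert} to the releases at $j_1,\ldots,j_m$ shows that
\begin{equation}
(Z_{j_k}/\Lambda')_{k=1}^m\quad\text{hides}\quad\cK_m .
\label{eq:embed}
\end{equation}

Take $m=\lfloor N/\log N\rfloor$. Then $m=o\{\log(1/\delta)\}$ and $m=o(M)$. Hence $\Lambda'/r(M)\to1$, and also $\log m/\log N\to1$. The lower bounds follow from \eqref{eq:gridlower} and \eqref{eq:embed}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:walk}}
\begin{proof}
Assume $V<\infty$. Use \eqref{eq:embed} with $m=\lfloor N/6\rfloor$, for which $\Lambda'\ge r(M)/3$ when $n$ is large. Keep only the first coordinate of each block and apply Lemma~\ref{lem:score} with $p=1$. The smoothed sequence has independent increments, with smooth densities $f_t$ and variances $v_t$, and $\Psi_t$ is the score of the $t$th increment. A density bounded by $L$ has variance at least $1/(12L^2)$, so
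\[
\E|\Psi_t|=\int|f_t'|\ge2\sup f_t\ge(3v_t)^{-1/2}.
\]
Lemma~\ref{lem:score} and Jensen's inequality give $\sum_tv_t\ge\{1-o(1)\}m/(3\epsilon^2)$. On the other hand, $\sum_tv_t$ is the variance of the last smoothed value, which is at most $V/\Lambda'^2+\log m$. The claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:logistic}}
\begin{proof}
Let $\mathsf p(\beta)=1/(1+e^{-\beta})$. Give record $i$ the type $b_i=y_i$ if $x_i=1$ and $b_i=1-y_i$ if $x_i=-1$. Then $\ell_i(\beta)=\log(1+e^\beta)-b_i\beta$, and the $b_i$ are independent Bernoulli variables with mean $\mathsf p(\beta^\star)\in(1/2,1)$. We work on the event that $|\widehat\beta-\beta^\star|\le n^{-1/4}$ and each type occurs at least $M$ times. Its probability tends to one.

\textit{Residual increments.}
Put $g_S=\sum_{i\in S}\{\mathsf p(\widehat\beta)-b_i\}$ and
\[
\varphi_x(v)=(1-x)\{\mathsf p(\widehat\beta+v)-\mathsf p(\widehat\beta)\}+2\lambda v/n .
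\]
The retained first-order condition reads $\varphi_{|S|/n}(\widehat\beta_S-\widehat\beta)=g_S/n$. Thus
\[
e_S=\mathcal E(|S|/n,\,g_S/n),\qquad \mathcal E(x,z)=z/\varphi_x'(0)-\varphi_x^{-1}(z).
\]
In a fixed neighborhood of the origin, $\mathcal E$ has derivatives up to order three that are bounded uniformly in $n$. It satisfies $\mathcal E(x,0)=\partial_z\mathcal E(x,0)=0$, and
\[
\partial_z^2\mathcal E(0,0)\longrightarrow c_\star:=\mathsf p''(\beta^\star)/\mathsf p'(\beta^\star)^3\ne0 .
\]
For $|x|,|z|\le M/n$, it follows that $\partial_z\mathcal E=\{c_\star+o(1)\}z$ and $\partial_x\mathcal E=O(z^2)$. Since $M\to\infty$ and $M=o(n)$, uniformly over $|S|<M$ and $i\notin S$,
\begin{equation}
e_{S\cup\{i\}}-e_S=\frac{c_\star\,g_S\{\mathsf p(\widehat\beta)-b_i\}}{n^2}+o\Big(\frac M{n^2}\Big).
\label{eq:logistic}
\end{equation}
All increments are therefore at most $c_2M/n^2$ in absolute value, for a constant $c_2$. Theorem~\ref{thm:transcript} with $d_t=c_2M/n^2$ gives both upper bounds, using noise that does not depend on the deletions.

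\textit{The convex hull of the residual sequences.}
Consider the singleton paths that begin by deleting a fixed set of $j_0=\lceil3M/4\rceil$ records of type $0$. At that point $g_S\ge3M/8$. Each later deletion lowers $g_S$ by at most $1/2$, so $g_S\ge M/4$ from then on. By \eqref{eq:logistic}, at each later step the two types give increments of opposite signs. Each has absolute value at least $c_1M/n^2$, for a constant $c_1>0$.

Prescribe any sequence of numbers in $[-c_1M/n^2,\,c_1M/n^2]$ for these later steps. At each step, choose the type at random so that the conditional mean of the increment is the prescribed number. Taking expectations shows that the prescribed sequence is a convex combination of true increment sequences.

Let $m=\lfloor N/\log N\rfloor$ and $j_k=j_0+k\lfloor(M-j_0)/m\rfloor$. For large $n$, the spacing lies between $M/(8m)$ and $M/(4m)$. Put $\Lambda'=c_1M^2/(8n^2)$, and let $\mathcal B$ be the set of vectors
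\[
\big\{(e_{S_{j_k}}-e_{S_{j_0}})/\Lambda'\big\}_{k=1}^m
\]
over the paths above. The convex hull of $\mathcal B$ contains $\cK_m$, and $\mathcal B\subseteq(2c_2/c_1)\cK_m$. The noise has the same law on all these paths, so $\{(Z_{j_k}-Z_{j_0})/\Lambda'\}_{k=1}^m$ hides $\mathcal B$. Its second moments are at most $4V/\Lambda'^2$, and its expected maximum is at most $2E/\Lambda'$. Both lower bounds now follow from \eqref{eq:gridlower}.
\end{proof}

\subsection{Proof of Remark~\ref{rem:kernel}}
\begin{proof}
The allowed residual sequences $u$ form a bounded symmetric set. Draw $b$ uniformly from a cube so large that $\TV(b,b-u)\le e^{-\epsilon-N}$ for all of them. Draw $Y$ from $\mathsf Q(\cdot\mid b)$ and put $Z=Y-b$. For every measurable $F$,
\begin{align*}
\Pp(Z+u\in F)&=\E\,\mathsf Q(F+b-u\mid b)\\
&\le e^\epsilon\,\E\,\mathsf Q(F+b-u\mid b-u)+\delta\\
&\le e^\epsilon\,\Pp(Z\in F)+\delta+e^{-N}.
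\end{align*}
Replacing $(u,F)$ by $(-u,F-u)$ gives the reverse inequality. Thus the additive noise $Z$ hides all allowed sequences with parameters $(\epsilon,2e^{-N})$, and its two error criteria are no larger than those of $\mathsf Q$. Replacing $\delta$ by $2e^{-N}$ changes $N$ by at most $\log2$. The lower bounds of Section~\ref{app:minimax} therefore apply.
\end{proof}

\end{document}
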